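# One Identity for JoinSketch: A Short Proof of Unbiasedness and Variance Reduction

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

JoinSketch (Wang et al., SIGMOD 2023) estimates the inner product of two insertion-only streams. It counts part of each stream exactly and sends the rest to a Fast-AGMS sketch. Its main guarantee is that the estimate is unbiased and improves on the variance of AGMS and Fast-AGMS. We derive this guarantee from one identity for the error, without importing any result about sketches. We assume full keys, no overflow, standard hash families with 4-wise independent signs, and either one counter array or the average of several.

The original analysis compares upper bounds, whereas our proof compares exact variances. On every input, the variance of JoinSketch is at most that of an AGMS or Fast-AGMS sketch with no more counters than its infrequent part. One intermediate claim of the original paper, the variance bound in its Theorem 3, is false. We prove it with an extra factor of 5 and show that this factor is optimal.

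## 1 INTRODUCTION

The inner product of two frequency vectors is the size of the join of the corresponding streams. The AGMS sketch [2, 3] and the Fast-AGMS sketch [4, 5] estimate it in small space, but collisions involving frequent items cause large errors. JoinSketch [1] reduces these errors by holding frequent items in exact tables.

Let $f=u+x$ and $g=v+y$ be the frequency vectors, where $u,v$ are counted exactly and $x,y$ are sketched in $n$ counters each. For comparison with a Fast-AGMS sketch of $n_{Fast}$ counters, Wang et al. define

$$
B=\frac{\|u\|^2\|y\|^2+\|x\|^2\|v\|^2+2\|x\|^2\|y\|^2}{n},\qquad B_{Fast}=\frac{2\|f\|^2\|g\|^2}{n_{Fast}}. \tag{1}
$$

They state three results about the estimate $\hat J$: it is unbiased (their Theorem 1), $\mathrm{Var}[\hat J]\le B$ (their Theorem 3), and $B\le B_{Fast}$ when $n\ge n_{Fast}$ (their Theorem 4). Their argument splits the estimate into nine pieces, imports the means and variance bounds of two Fast-AGMS estimators, adds four variances, and expands a product of norms.

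Our proof treats the estimate as a whole. In Fast-AGMS, a collision between items $i$ and $j$ enters the error with weight $f_ig_j+f_jg_i$. JoinSketch merely lowers this weight by $u_iv_j+u_jv_i$. The signed collision variables have mean zero, so the estimate is unbiased. They are also orthogonal, so lowering their weights lowers the variance.

**Key Contributions** (under the assumptions of Sections 2.2 and 3):

- We prove unbiasedness and compute the variance exactly. For $n\ge n_{Fast}$, it is at most the actual variance of AGMS and Fast-AGMS. Theorems 1 and 3 and Lemma 2 form the complete proof.
- We recover $B\le B_{Fast}$ and the intended conclusion $\mathrm{Var}[\hat J]\le B_{Fast}$ under the original hypothesis $n\ge n_{Fast}$ (Theorem 4).
- We cannot reprove $\mathrm{Var}[\hat J]\le B$, because it fails even with a single array. We prove $\mathrm{Var}[\hat J]\le5B$ and show that 5 cannot be reduced (Theorems 4 and 5).
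- We extend unbiasedness to median lookups under fully independent signs. Examples show that the guarantees do not extend to medians in general (Section 4.4).

## 2 BACKGROUND

### 2.1 Problem Definition

Two fixed insertion-only streams $F$ and $G$ over $\{1,\dots,N\}$ have frequency vectors $f$ and $g$. The quantity to estimate is $J=f\odot g=\sum_i f_ig_i$. All norms are Euclidean.

### 2.2 Sketch-Based Inner-product Estimation

A Fast-AGMS sketch has $d$ arrays of $w$ counters, so it has $n=dw$ counters in total. Array $r$ uses a hash function $h_r$ and a sign function $\xi_r$, shared by the two streams. We make the usual assumptions:

- The values of each $\xi_r$ are 4-wise independent uniform signs.
- $\mathbb P[h_r(i)=h_r(j)]=1/w$ for $i\ne j$.
- The $2d$ functions are mutually independent.

For a vector $x$, counter $b$ of array $r$ holds $sk_r(x)[b]=\sum_{i:\,h_r(i)=b}\xi_r(i)x_i$. Define the *collision variables*

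$$
Z_{ij}=\frac1d\sum_{r=1}^d\xi_r(i)\,\xi_r(j)\,\mathbf 1[h_r(i)=h_r(j)].
$$

They satisfy $Z_{ii}=1$ and $Z_{ij}=Z_{ji}$. Substituting the counter values into the frequency lookup and the inner-product estimate gives

$$
\hat x_i:=\frac1d\sum_r\xi_r(i)\,sk_r(x)[h_r(i)]=\sum_jx_jZ_{ij},\qquad
\frac1d\sum_r sk_r(x)\odot sk_r(y)=\sum_{i,j}x_iy_jZ_{ij}. \tag{2}
$$

The case $w=1$ is the average of $d$ AGMS sketches.

**Combining arrays.** The variance formulas used in [1, Eqs. (11) and (15)], with the total number of counters in the denominator, are those of one array or an average of arrays. We therefore average. The lookup routine of [1] takes a median instead. The two rules coincide for $d=1$, and Section 4.4 treats medians.

## 3 JOINSKETCH

### 3.1 Data Structure and Operations

JoinSketch has two key-count tables, called the *frequent part* and the *medium part*. It also has a Fast-AGMS sketch, called the *infrequent part*.

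An arriving item that is already in a table increments its count there. When a medium count reaches a threshold $T\ge2$, the entry moves permanently to the frequent part. Any other arriving item enters a hashed bucket of the medium part with count 1. If that bucket is full, an entry of smallest count is first evicted and its count is added to the infrequent part. Ties are broken by a fixed rule.

As in the unbiasedness theorem of [1], we consider the version with full keys and no fingerprints. Counters do not overflow, and the frequent part has room for every promoted item. The tables' hash functions are independent of all $h_r$ and $\xi_r$.

Let $u$ and $v$ be the counts of $F$ and $G$ held in the tables, and let $x$ and $y$ be the evicted counts. In the notation of [1], these are $f_U,g_U,f_I,g_I$. An item may contribute to both $u$ and $x$. Our upper bounds and unbiasedness proofs use only two properties.

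- **(P1)** $f=u+x$ and $g=v+y$, and all these vectors are nonnegative.
- **(P2)** The split $(u,v,x,y)$ is independent of all $h_r$ and $\xi_r$, because no routing decision reads the infrequent part.

### 3.2 Inner-product Estimation

JoinSketch multiplies table counts by table counts, table counts by lookups in the other sketch, and one sketch by the other. Its nine pieces therefore sum to

$$
\hat J=u\odot v+\sum_iu_i\hat y_i+\sum_jv_j\hat x_j+\frac1d\sum_r sk_r(x)\odot sk_r(y). \tag{3}
$$

Plain Fast-AGMS is the case $u=v=0$.

## 4 THEORETICAL ANALYSIS

We condition on the split throughout. By (P2), this does not change the distribution of the $Z_{ij}$. The conditional mean will always be $J$, so the unconditional variance is the average of the conditional variances. In particular, every bound that does not involve the split also holds unconditionally.

### 4.1 Unbiasedness of JoinSketch

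Set

$$
a_{ij}=f_ig_j-u_iv_j=u_iy_j+x_iv_j+x_iy_j .
$$

By (P1), $0\le a_{ij}\le f_ig_j$.

**Theorem 1.** *The error of JoinSketch is*

$$
\hat J-J=\sum_{i<j}(a_{ij}+a_{ji})\,Z_{ij}, \tag{4}
$$

*and $\mathbb E[\hat J]=J$.*

*Proof.* Substituting (2) into (3) gives $\hat J=u\odot v+\sum_{i,j}a_{ij}Z_{ij}$. The diagonal terms sum to $J-u\odot v$, which proves (4). For $i\ne j$ we have $\mathbb E[\xi_r(i)\xi_r(j)]=0$, and hence $\mathbb E[Z_{ij}]=0$. □

This proof needs only pairwise independent signs.

### 4.2 Variance of JoinSketch

**Lemma 2.** *For $i<j$ and $k<l$, the expectation $\mathbb E[Z_{ij}Z_{kl}]$ equals $1/n$ if $(i,j)=(k,l)$, and 0 otherwise.*

*Proof.* Each term of the product contains a factor $\xi_r(i)\xi_r(j)\xi_s(k)\xi_s(l)$. Unless $r=s$ and $(i,j)=(k,l)$, some sign occurs exactly once in this factor, and the term has mean zero. When $(i,j)=(k,l)$, there are $d$ remaining terms, each of mean $1/(d^2w)$. □

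**Theorem 3.** *The variance of JoinSketch is*

$$
\mathrm{Var}[\hat J]=\frac1n\sum_{i<j}(a_{ij}+a_{ji})^2. \tag{5}
$$

*Let $\hat J_{Fast}$ be the estimate of an AGMS or Fast-AGMS sketch as in Section 2.2, with $n_{Fast}\le n$ counters. Then*

$$
\mathrm{Var}[\hat J]\le\mathrm{Var}[\hat J_{Fast}],
$$

*and the inequality is strict if $u_iv_j>0$ for some $i\ne j$.*

*Proof.* Squaring (4) and applying Lemma 2 gives (5). The same formula with $u=v=0$ gives $\mathrm{Var}[\hat J_{Fast}]=\sum_{i<j}(f_ig_j+f_jg_i)^2/n_{Fast}$. Compare the two sums term by term, using $0\le a_{ij}=f_ig_j-u_iv_j\le f_ig_j$. □

This completes the proof of the main guarantee. As in [1], the comparison counts sketch counters and does not charge for the tables. The bounds in terms of norms follow directly.

**Theorem 4.** *With $B$ and $B_{Fast}$ as in (1):*

- *(a) $\mathrm{Var}[\hat J]\le 2\big(\|f\|^2\|g\|^2-\|u\|^2\|v\|^2\big)/n$.*
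- *(b) $\mathrm{Var}[\hat J]\le5B$.*
- *(c) If $n\ge n_{Fast}$, then $\mathrm{Var}[\hat J]\le B_{Fast}$ and $B\le B_{Fast}$.*

*Proof.* By (5), $\mathrm{Var}[\hat J]\le\frac2n\sum_{i,j}a_{ij}^2$. For (a), sum the inequality

$$
a_{ij}^2\le(f_ig_j-u_iv_j)(f_ig_j+u_iv_j)=f_i^2g_j^2-u_i^2v_j^2 .
$$

For (b), sum the Cauchy–Schwarz inequality

$$
a_{ij}^2\le\left(1+1+\tfrac12\right)\left(u_i^2y_j^2+x_i^2v_j^2+2x_i^2y_j^2\right).
$$

The first claim of (c) follows from (a). For the second, (P1) gives

$$
nB\le2(\|u\|^2+\|x\|^2)(\|v\|^2+\|y\|^2)\le2\|f\|^2\|g\|^2 .\qquad\square
$$

### 4.3 Tightness of the Corrected Bound

The proof of [1, Theorem 3] adds the variances of the four terms of (3), in its Eq. (13). These terms are correlated. In a self-join, the second and third are the same random variable.

**Example I.** Take one medium entry, $T=2$, and $F=G=(1,2,1,1,2,2)$. Each item is evicted once with count 1 and is later promoted with count 2. Thus $u=v=(2,2)$ and $x=y=(1,1)$, so (4) reads $\hat J-J=10Z_{12}$. Therefore

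$$
\mathrm{Var}[\hat J]=100/n,\qquad B=40/n .
$$

This holds in particular for $d=1$, so the failure does not depend on how arrays are combined.

**Theorem 5.** *Fix $d$, $w$, a threshold $T\ge2$, and a medium part with $M$ entries in total. There are self-joins on $N$ items for which $\mathrm{Var}[\hat J]/B\to5$ as $N\to\infty$, uniformly over the tables' hash functions.*

*Proof.* Let $K=T-1$. The stream $F=G$ makes two passes over $1,\dots,N$. It repeats each item $K$ times consecutively in the first pass and $2K$ times consecutively in the second.

No item is promoted in the first pass, so all but at most $M$ items are evicted during that pass, each with count $K$. Since $2K\ge T$, every item is promoted during its second run. An item evicted before that run ends with $(u_i,x_i)=(2K,K)$. The other items, of which there are at most $M$, end with $(3K,0)$.

Two items of the first kind have $a_{ij}=9K^2-4K^2=5K^2$. Also, $\|u\|^2\le(4N+5M)K^2$ and $\|x\|^2\le NK^2$. For $N>M$, equations (5) and (1) therefore give

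$$
\mathrm{Var}[\hat J]\ge\frac{50(N-M)(N-M-1)K^4}{n},\qquad B\le\frac{10N(N+M)K^4}{n}.
$$

The quotient of these two bounds tends to 5. By Theorem 4(b), $\mathrm{Var}[\hat J]/B$ never exceeds 5. □

### 4.4 Analysis on Medians

Unbiasedness also holds for the median lookup of [1, Algorithm 2] if the signs are fully independent. The proof is a folklore symmetry argument.

**Theorem 6.** *Suppose that $d$ is odd and all signs are independent. Replace each lookup in (3) by the median of its $d$ single-array values, and keep the last term of (3). Then $\mathbb E[\hat J]=J$.*

*Proof.* The error of array $r$ in looking up $y_i$ is

$$
\xi_r(i)\sum_{j\ne i}\xi_r(j)\,y_j\,\mathbf 1[h_r(i)=h_r(j)].
$$

Negating $\xi_1(i),\dots,\xi_d(i)$ preserves the joint distribution of the signs. It negates all $d$ errors, and hence their median. So every lookup has the same mean as before, and (3) is linear in the lookups. □

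The next examples show why our restrictions on medians are needed. Each uses one medium entry, $T=2$, and $w=1$. Write $\varphi(p)=3p^2-2p^3$ for the probability that at least two of three independent events of probability $p$ occur.

**Example II (a median in the last term is biased).** Take $d=3$, independent signs, $F=(1,2,3,4)$, and $G=(1,2,3,5)$. Then $J=3$, and the first three terms of (3) have mean zero. Each array contributes $(\xi_r(1)+\xi_r(2)+\xi_r(3))^2$ to the last term. This equals 9 with probability $1/4$ and 1 otherwise. The median has mean $1+8\varphi(1/4)=9/4\ne J$.

**Example III (4-wise independence does not suffice for median lookups).** Take $d=3$, $F=(1,\dots,6)$, and $G=(6)$, so that $\hat J-J=\hat x_6$. In each array, draw the six signs uniformly subject to their product being 1. These signs are 5-wise independent. A single-array lookup equals $5$, $1$, or $-3$ with probabilities $1/16$, $10/16$, and $5/16$. The median has mean $1+4\varphi(1/16)-4\varphi(5/16)=15/128\ne0$.

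**Example IV (median lookups can exceed $B_{Fast}$).** Take $d=n=n_{Fast}=5$, independent signs, $F=(1)$, and $G=(2,3)$. Then $\hat J$ is the median of five independent signs. Its variance is 1, whereas $B_{Fast}=4/5$.

## 5 RELATED WORK

### 5.1 Inner-product Estimation

The moment calculation in Lemma 2 is classical. It goes back to Alon, Matias and Szegedy [2], and to [3] for joins. The hashed sketch is due to Charikar, Chen and Farach-Colton [4], and Cormode and Garofalakis [5] applied it to inner products.

For a single array and $u=v=0$, formula (5) is the feature-hashing variance of Weinberger et al. [6, Lemma 2]. Larsen, Pagh and Tětek [7, Lemma 3] give this calculation under 4-wise independence. They also analyze medians and note that a median of unbiased estimators can be biased. Tripp [8, Appendix B.4] uses the same array-averaged collision variables for a plain sketch.

Our contribution is to write the entire JoinSketch error in these variables and to compare its weights with those of Fast-AGMS.

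### 5.2 Separating Frequent and Infrequent Items

The Skimmed sketch [9] and the Red sketch [10] treated frequent items separately before JoinSketch did. The algorithm and the statements reproved here are due to Wang et al. [1], whose analysis is the closest earlier work. We know of no other proof of their guarantee and no earlier correction of their Theorem 3.

Identity (4) can also be read as a control-variate formula: JoinSketch equals Fast-AGMS minus the error that the same sketch makes on $u\odot v$. Pratap, Verma and Kulkarni [11] use control variates to reduce the variance of AGMS estimates.

## 6 CONCLUSION

With one array or averaged arrays, JoinSketch has the same error terms as Fast-AGMS, with nonnegative weights that are no larger. Unbiasedness, the exact variance, and the comparison with AGMS and Fast-AGMS for $n\ge n_{Fast}$ all follow from this fact. The published intermediate bound needs a factor of 5, but the conclusion it was meant to support holds without any loss.
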